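\documentclass[letterpaper, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Assumption}[Theorem]{\bf Assumption}
\newtheorem{Proposition}[Theorem]{\bf Proposition}

\title{Scenario MPC with uncertain dynamics: a short proof of the sample bound for scenario-independent costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario-based Model Predictive Control enforces a chance constraint through finitely many samples. For linear systems with uncertain dynamics, Micheli and Lygeros gave a number of samples sufficient for a chance constraint nested over the model and the disturbance. Their proof leaves its main difficulty to the binomial bound of Campi and Garatti. We give a short self-contained proof, with the same number of samples, for convex programs that are feasible at every sample size, have a unique solution, and have a cost independent of the constraint samples. Degenerate programs are included. The proof adds a small scalar noise to each constraint and ranks the constraints by slack, and it needs neither support constraints nor Helly's theorem. The original statement averages the cost over the constraint samples themselves. We show that in this form it is false, already with two decision variables and a quadratic cost. Averaging over a separate batch restores the guarantee.
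\end{abstract}

\section{Introduction}
A Model Predictive Control (MPC) scheme built on an identified model faces two kinds of error: the model may be wrong, and future disturbances are unknown. Stochastic MPC treats both through chance constraints, which can rarely be evaluated in closed form.

The \textit{scenario approach}~\cite{CC05} replaces a chance constraint by $N$ sampled constraints. For convex programs with a fixed cost, Campi and Garatti~\cite{CG08} showed that a binomial tail bounds the probability of obtaining an unreliable solution; see also~\cite{C10}. The approach was applied to MPC with known dynamics in~\cite{PGL12}. Micheli and Lygeros~\cite[Theorem~3]{ML22} treat uncertain dynamics, with one violation level for the disturbance and another for the model, by combining the binomial bound with Markov's inequality.

Nearly all the work in that theorem lies in the binomial bound. This bound has a short proof by moments when exactly $d$ constraints determine the solution, $d$ being the number of variables~\cite{CG08,C26a}. A general program departs from this case in two ways: fewer constraints may suffice, and several different minimal sets of constraints may suffice. The proof in~\cite{CG08} uses a separate construction for each.

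Here one perturbation serves both purposes. We relax each constraint by an independent random scalar. A volume count then shows that at most $d$ constraints are active, so the moment argument applies directly to the $d$ constraints with the least slack. This proves the guarantee of~\cite{ML22}, with unchanged constants, for convex programs that are always feasible, have a unique solution, and have a cost independent of the constraint scenarios. The last condition is required by the binomial bound on which~\cite{ML22} relies, but the program printed there does not satisfy it. We do not prove the statement for that program: we give a counterexample to it.

Section~\ref{Sec:Problem} fixes the setting and Section~\ref{Sec:Background} discusses earlier proofs. The theorem and its proof are in Section~\ref{Sec:Main}, the counterexample is in Section~\ref{Sec:Example}, and Section~\ref{Sec:Conclusion} contains closing remarks.

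\section{Problem formulation}\label{Sec:Problem}
The system studied in~\cite{ML22} is
\begin{equation*}
x_{k+1}=A(\vartheta)x_k+B(\vartheta)u_k+\eta_k,
\end{equation*}
where $x_k,\eta_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, and the parameter $\vartheta$ is random. Stack the states, inputs and disturbances over a horizon $T$ into $\boldsymbol{x}_+$, $\boldsymbol{u}$ and $\boldsymbol{\eta}$. The policy is $\boldsymbol{u}=\Gamma+\Lambda\boldsymbol{\eta}$, with $\Lambda$ strictly block lower triangular. We collect the $d\geq1$ free entries of $(\Gamma,\Lambda)$ in $z\in\mathbb{R}^d$ and call $\delta=(\vartheta,\boldsymbol{\eta})$ a scenario. Its law $\mathbb{P}_\delta$ is arbitrary.

For a given initial state, a cost $J(\boldsymbol{x}_+,\boldsymbol{u})$ and a constraint function $f(\boldsymbol{x}_+,\boldsymbol{u})$ become real-valued measurable functions $\tilde J(z,\delta)$ and $\tilde f(z,\delta)$. The control problem is to minimize $\mathbb{E}_\delta[\tilde J(z,\delta)]$ subject to
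\begin{equation}\label{eq:nested}
\mathbb{P}_{\vartheta}\Big(\mathbb{P}_{\eta|\vartheta}\big(\tilde f(z,\delta)\leq0\big)\geq1-\varepsilon_1\Big)\geq1-\varepsilon_2 .
\end{equation}

\begin{Assumption}[Convexity]\label{As:Convex}
For almost every $\delta$, both $\tilde J(\cdot,\delta)$ and $\tilde f(\cdot,\delta)$ are convex on $\mathbb{R}^d$.
\end{Assumption}

We discard the exceptional null set. The violation probability of a decision $z$ and the binomial tail are
\begin{align*}
V(z)&=\mathbb{P}_\delta\big(\tilde f(z,\delta)>0\big),\\
\Phi(\varepsilon)&=\sum_{i=0}^{d-1}\binom{N}{i}\varepsilon^i(1-\varepsilon)^{N-i}.
\end{align*}
Thus $\Phi(\varepsilon)$ is the probability that fewer than $d$ of $N$ independent uniform points of $[0,1]$ fall in $[0,\varepsilon]$. The symbols $\mathbb{P}$ and $\mathbb{E}$ without subscript refer to the sample and to any auxiliary noise. The unique minimizers that appear below are measurable functions of these~\cite[Theorem~14.37]{RW98}.

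\section{Background: Proofs of the binomial bound}\label{Sec:Background}
Let $z^\star$ minimize a fixed convex cost under $N$ i.i.d.\ convex constraints. The binomial bound is
\begin{equation}\label{eq:CG}
\mathbb{P}\big(V(z^\star)>\varepsilon\big)\leq\Phi(\varepsilon).
\end{equation}
It cannot be bypassed. If $\vartheta$ is deterministic and $\varepsilon_2<1$, then~\eqref{eq:nested} reads $V(z)\leq\varepsilon_1$, and letting $\varepsilon_2\to1$ in the guarantee of~\cite{ML22} gives back~\eqref{eq:CG}. We will therefore prove~\eqref{eq:CG}, and none of the results in this section will be invoked.

Campi and Garatti~\cite{CG08} establish~\eqref{eq:CG} when all the sampled programs have a unique solution and a feasible set with nonempty interior. They start from the Helly-type fact that there are at most $d$ \textit{support constraints}, that is, constraints whose removal changes the solution~\cite{CC05}. The case of exactly $d$ is settled by a moment problem. Programs with fewer are embedded in a problem whose solutions are balls. Degenerate programs, whose support constraints do not determine the solution, are reached by a random perturbation and a limit, called heating and cooling.

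Calafiore instead pads the support set to a fixed size by means of auxiliary random labels~\cite{C10}. The shortest form of this argument that we know is~\cite[Theorem~4.1, Corollary~4.6, Proposition~5.2]{C26a}, and it assumes nondegeneracy. Without that assumption, knowing only that $d$ constraints always determine the solution does not imply~\eqref{eq:CG}~\cite{C26b}.

According to~\cite[Section~1.2]{C26b}, Zhang and Yang proved~\eqref{eq:CG} without the interior condition, assuming a unique optimizer for every finite sample. We thus claim no novelty for dropping that condition. We know their work only through this account, and our comparison does not cover their proof.

Several ideas in our proof are borrowed. The moment method and the plan of perturbing and passing to a limit come from~\cite{CG08}, and our moment identity has the form used in~\cite{C26a}. Sorting the sampled values at the solution is used by Car\`e, Garatti and Campi~\cite{CGC15} for nondegenerate min-max programs, and sorted slacks appear in~\cite{C26c}. Perturbing right-hand sides to remove degeneracy is classical in optimization~\cite{Ch52,SR79}. The last step, Markov's inequality, is that of~\cite{ML22}. Our contribution is to combine these ideas so that the reduction to the moment argument takes only a few lines.

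\section{Sample bound for uncertain dynamics}\label{Sec:Main}
\subsection{Scenario program}
Let $\delta^1,\delta^2,\dots$ be i.i.d.\ with law $\mathbb{P}_\delta$. Given a convex function $c:\mathbb{R}^d\to\mathbb{R}$ and a closed convex set $Z\subseteq\mathbb{R}^d$, the \textit{Scenario Program} (SP) is
\begin{equation}\label{eq:SP}
\begin{aligned}
\min_{z\in Z}\quad & c(z)\\
\text{s.t.}\quad & \tilde f(z,\delta^i)\leq0,\qquad i=1,\dots,N.
\end{aligned}
\end{equation}
In~\cite{ML22}, $Z=\mathbb{R}^d$. The choice of $c$ is discussed in Section~\ref{Sec:Cost}.

\begin{Theorem}\label{Thm:Main}
Let Assumption~\ref{As:Convex} hold and let $c$ and $Z$ not depend on the scenarios. Let $\varepsilon_1,\varepsilon_2,\beta\in[0,1]$ and $N$ satisfy
\begin{equation}\label{eq:N}
\sum_{i=0}^{d-1}\binom{N}{i}(\varepsilon_1\varepsilon_2)^i(1-\varepsilon_1\varepsilon_2)^{N-i}\leq\beta .
\end{equation}
Suppose that, almost surely, the SP~\eqref{eq:SP} is feasible at every sample size and has a unique solution $z^\star$ at size $N$. Then, with probability at least $1-\beta$, we have $V(z^\star)\leq\varepsilon_1\varepsilon_2$ and $z^\star$ satisfies~\eqref{eq:nested}.
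\end{Theorem}

\begin{proof}
Put $\varepsilon=\varepsilon_1\varepsilon_2$ and $[M]=\{1,\dots,M\}$. We may assume $N\geq d$, since otherwise $\beta=1$. Let $w^1,w^2,\dots$ be i.i.d.\ uniform on $[0,1]$ and independent of the scenarios. Fix $\rho>0$ and set
\begin{equation*}
g_i(z)=\tilde f(z,\delta^i)-\rho w^i .
\end{equation*}
For $M\geq N$, let $z_M$ minimize $c(z)+\rho\|z\|^2$ over $Z$ subject to $g_i(z)\leq0$, $i\in[M]$. It exists and is unique, because the cost is strongly convex and the feasible set is nonempty, closed and convex.

\textit{Step 1: At most $d$ constraints are active.}
Condition on the scenarios and take a set $I$ of $d+1$ indices. If the $g_i$, $i\in I$, have a common zero, then $(\rho w^i)_{i\in I}$ lies in the range of the map
\begin{equation*}
\mathbb{R}^d\to\mathbb{R}^{d+1},\qquad z\mapsto\big(\tilde f(z,\delta^i)\big)_{i\in I}.
\end{equation*}
This range has volume zero. Indeed, finite convex functions are Lipschitz on each cube, so cutting a cube into $\ell^d$ equal subcubes covers its image by $\ell^d$ balls, each of volume $O(\ell^{-d-1})$. Hence, almost surely, no $d+1$ of the $g_i$ have a common zero.

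Define the \textit{ranking at $z$} by listing the indices in decreasing order of $g_i(z)$, with ties broken by the almost surely distinct $w^i$. Let $S_M$ consist of the first $d$ elements of $[M]$ in the ranking at $z_M$. By the above, $S_M$ contains every $i\in[M]$ with $g_i(z_M)=0$.

\textit{Step 2: Moments.}
For $k\geq1$, the following are equivalent:
\begin{itemize}
\item[(a)] $S_{N+k}\subseteq[N]$;
\item[(b)] in the ranking at $z_N$, each of $N+1,\dots,N+k$ comes after all of $S_N$.
\end{itemize}
Under (a), the last $k$ constraints are inactive at $z_{N+k}$, so this point is a local, hence global, minimizer without them. Under (b), $z_N$ satisfies the last $k$ constraints. In either case $z_{N+k}=z_N$. The two rankings then coincide, and both (a) and (b) say that $S_{N+k}=S_N$.

Let $Q$ be the conditional probability, given $(\delta^i,w^i)_{i\in[N]}$, that $N+1$ comes after all of $S_N$ in the ranking at $z_N$. By independence, (b) has probability $\mathbb{E}[Q^k]$. Permuting the first $N+k$ pairs $(\delta^i,w^i)$ permutes $S_{N+k}$ accordingly, so this set is uniformly distributed over the $d$-subsets of $[N+k]$. Therefore
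\begin{equation}\label{eq:moments}
\mathbb{E}[Q^k]=\binom{N}{d}\Big/\binom{N+k}{d},\qquad k\geq1 .
\end{equation}
By the Weierstrass approximation theorem, a law on $[0,1]$ is determined by its moments. The law of $Q$ thus does not depend on $\tilde f$, and we can read it off from the case $\tilde f\equiv-1$. There the ranking is by increasing $w^i$, and $1-Q$ is the $d$th smallest of $w^1,\dots,w^N$. Hence, for every $\tilde f$, we have $\mathbb{P}(1-Q>\varepsilon)=\Phi(\varepsilon)\leq\beta$.

Now write $z^\rho$ for $z_N$, and let $V_\rho=\mathbb{P}_\delta(\tilde f(z^\rho,\delta)>\rho)$. If $\tilde f(z^\rho,\delta^{N+1})>\rho$, then $g_{N+1}(z^\rho)>0$ and $N+1$ comes before $S_N$. So $V_\rho\leq1-Q$, and
\begin{equation}\label{eq:rho}
\mathbb{P}(V_\rho>\varepsilon)\leq\beta .
\end{equation}

\textit{Step 3: Removing the noise.}
Let $\rho\to0$ along a sequence. The convex function
\begin{equation*}
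h(z)=\max\big\{c(z)-c(z^\star),\,\tilde f(z,\delta^1),\dots,\tilde f(z,\delta^N)\big\}
\end{equation*}
vanishes at $z^\star$ and, by uniqueness, is positive elsewhere on $Z$. For each $r>0$, it has a positive lower bound on $Z\cap\{\|z-z^\star\|=r\}$ by compactness, and hence on $Z\cap\{\|z-z^\star\|\geq r\}$ by convexity. Since $z^\star$ is feasible for the perturbed program, $h(z^\rho)\leq\rho\max\{\|z^\star\|^2,1\}\to0$. Thus $z^\rho\to z^\star$ almost surely.

Every $\delta$ with $\tilde f(z^\star,\delta)>0$ therefore has $\tilde f(z^\rho,\delta)>\rho$ for small $\rho$, and Fatou's lemma gives $V(z^\star)\leq\liminf V_\rho$. By Fatou's lemma again and~\eqref{eq:rho},
\begin{equation*}
\mathbb{P}\big(V(z^\star)>\varepsilon\big)\leq\liminf\mathbb{P}(V_\rho>\varepsilon)\leq\beta .
\end{equation*}

\textit{Step 4: The nested constraint.}
If $z$ violates~\eqref{eq:nested}, then $\mathbb{P}_{\eta|\vartheta}(\tilde f(z,\delta)>0)>\varepsilon_1$ on a set of parameters of probability greater than $\varepsilon_2$. Integrating over $\vartheta$ gives $V(z)>\varepsilon$. So $z^\star$ satisfies~\eqref{eq:nested} whenever $V(z^\star)\leq\varepsilon$.
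\end{proof}

Note that feasibility at every sample size is how we read the hypothesis ``always feasible'' of~\cite{ML22}. For $N>d$ it is equivalent, by Helly's theorem, to almost sure feasibility at size $N$. For $N=d$ the weaker reading would not suffice: with $d=N=1$, $Z=\mathbb{R}$ and $\eta$ uniform on $[0,1]$, the constraint $|z-\eta|\leq0$ gives $V(z^\star)=1$ for every sample.

\subsection{Cost construction}\label{Sec:Cost}
Under its feasibility and uniqueness hypotheses, Theorem~\ref{Thm:Main} covers the following costs.
\begin{enumerate}
\item The expected cost $c(z)=\mathbb{E}_\delta[\tilde J(z,\delta)]$ of the control problem, when it is finite.
\item The average of $\tilde J$ over a second batch of scenarios, of any size, independent of those in the constraints. It suffices to condition on that batch.
\item The worst-case cost $\max_{i\in[N]}\tilde J(z,\delta^i)$, with $d+1$ in place of $d$ in~\eqref{eq:N}. Here one minimizes an extra variable $t$ and uses the constraint function $\max\{\tilde f,\tilde J-t\}$.
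\end{enumerate}
The program printed in~\cite[Eq.~(9)]{ML22} uses instead
\begin{equation}\label{eq:same}
\frac1N\sum_{i=1}^N\tilde J(z,\delta^i),
\end{equation}
with the same scenarios as in the constraints. A scenario whose constraint is inactive can then move the solution, and the equivalence in Step~2 breaks down. Section~\ref{Sec:Example} shows that the conclusion fails as well.

\subsection{Comparison with earlier proofs}
Besides elementary properties of convex functions, the proof uses only the Weierstrass theorem and Fatou's lemma. The moment identity~\eqref{eq:moments} is shared with~\cite{CG08,C26a}, and the savings lie in what surrounds it.
\begin{itemize}
\item The volume count of Step~1 replaces both the Helly-type bound on support constraints and the proof that the perturbed program is nondegenerate.
\item The set $S_M$ has $d$ elements by definition. No ball-valued program is needed, nor a separate padding scheme whose consistency must be checked.
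\item The perturbation only relaxes the constraints. Feasibility is automatic, and $z^\star$ itself is the comparison point in the limit, so no interior point is needed.
\item The law of $Q$ is read off from a trivial program, so no beta integral is evaluated.
\end{itemize}

\section{Counterexample}\label{Sec:Example}
A sample mean can reveal which scenarios were drawn. The cost~\eqref{eq:same} can then steer the solution to a point that satisfies those scenarios and no others.

\begin{Proposition}\label{Prop:Counter}
Let $N\geq1$ and $\varepsilon_1,\varepsilon_2\in(0,1)$. There is an instance with known dynamics, $T=1$, $n=3$, $m=d=2$, $Z=\mathbb{R}^2$, $J=\|\boldsymbol{x}_+\|^2$ and $f$ convex in $(\boldsymbol{x}_+,\boldsymbol{u})$ with the following properties. The SP with cost~\eqref{eq:same} is feasible and has a unique solution at every sample size, and at size $N$ its solution violates~\eqref{eq:nested} with probability one.
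\end{Proposition}

\begin{proof}
Choose a positive integer $L$ with $1-N/L>\varepsilon_1$. For $j\in[L]$, put $s_j=(N+1)^j$ and $a_j=(1,s_j,s_j^2)$. Let $\eta$ be uniform on $\{a_1,\dots,a_L\}$ and let
\begin{equation*}
x_+=\eta-(u,0),\qquad u\in\mathbb{R}^2 .
\end{equation*}
As $T=1$, the decision is $z=u$. Describe a sample of size $N$ by the vector $\nu$ whose entry $\nu_j$ counts the occurrences of $a_j$, and set
\begin{equation*}
b_\nu=\Big(1,\ \frac1N\sum_{j=1}^L\nu_js_j\Big),\qquad p_\nu=\frac{b_\nu}{\|b_\nu\|}.
\end{equation*}
Expansions in base $N+1$ are unique, so the unit vectors $p_\nu$ are distinct. Let $C_j$ be the convex hull of the origin and of all $p_\nu$ with $\nu_j>0$. It lies in the unit disc, of which every $p_\nu$ is an extreme point. Hence
\begin{equation}\label{eq:member}
p_\nu\in C_j\iff\nu_j>0 .
\end{equation}

Let $K\subset\mathbb{R}^5$ be the convex hull of the sets $\{a_j\}\times C_j$, which is a polytope, and define the convex function
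\begin{equation*}
f(x_+,u)=\operatorname{dist}\big((x_++(u,0),\,u),\,K\big).
\end{equation*}
Then $\tilde f(u,a_j)\leq0$ means $(a_j,u)\in K$. The $a_j$ lie on a parabola, so none is a convex combination of the others, and this condition is equivalent to $u\in C_j$. In particular $u=0$ is always feasible. The cost is strongly convex in $u$, so a unique solution exists at every sample size.

For a sample of size $N$ with counts $\nu$, the cost~\eqref{eq:same} is $\|u-b_\nu\|^2$ plus a constant. Since $\|b_\nu\|>1$, its minimizer over the unit disc is $p_\nu$. This point is feasible by~\eqref{eq:member}, so it solves the SP. Again by~\eqref{eq:member}, it violates the constraint of every $a_j$ that was not drawn, and so $V(p_\nu)\geq1-N/L>\varepsilon_1$. The dynamics being known, the left-hand side of~\eqref{eq:nested} is $0<1-\varepsilon_2$.
\end{proof}

For $\varepsilon_1,\varepsilon_2,\beta\in(0,1)$, condition~\eqref{eq:N} holds for all large $N$. Proposition~\ref{Prop:Counter} therefore contradicts~\cite[Theorem~3]{ML22} as printed, and no other sample size depending only on $d,\varepsilon_1,\varepsilon_2,\beta$ can repair it. The instance depends on $N$ and its constraint has many facets, so it does not call into question the simulations reported in~\cite{ML22}.

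\section{Conclusions and future work}\label{Sec:Conclusion}
Scalar noise and a ranking by slack give a short and complete proof of the Micheli--Lygeros sample bound, and of the binomial bound behind it, for always feasible convex programs with a unique solution and a cost independent of the constraint scenarios. When the same scenarios are also averaged in the cost, the bound can fail with probability one.

Reusing scenarios is attractive when trajectories are scarce. It would be useful to know which additional structure on the cost and the constraints permits this with a sample size close to that in~\eqref{eq:N}.

\end{document}
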